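\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,enumerate,bbm}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ox}{\otimes}
\newcommand{\mc}{\mathcal}
\newcommand{\N}{\mathcal{N}}
\newenvironment{proofof}[1]{\par\medskip\noindent{\it Proof of #1: }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
\title{High-Rate Error Exponent for Measurement Channels Assisted by Maximally Entangled States}
\author{Claude}
\date{Autonomous unpublished manuscript}
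\maketitle

\begin{abstract}
Maximally entangled states attain both the entanglement-assisted capacity of a quantum channel and its strong converse exponent. We show that they need not attain the error exponent below capacity. For every finite-dimensional measurement channel, and every rate above its sandwiched R\'enyi information of order $1/2$, we determine the exact error exponent achievable with unlimited maximally entangled states. It is a single-letter expression in the channel's sandwiched R\'enyi information of order $\alpha\in[1/2,1)$. The main step is a sphere-packing bound, which remains valid when the outcomes are fed back to the sender. The formula has two consequences. Firstly, for almost every measurement with at least three outcomes on a space of dimension at least two, other entangled states give a strictly larger exponent at all but finitely many rates between this threshold and the capacity. Secondly, other entangled states can come arbitrarily close to doubling the exponent. At rates above the information of order $2/3$, no quantum channel admits a larger gain.
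\end{abstract}

\section{Introduction}
Shared entanglement makes the theory of quantum channels resemble Shannon's classical theory. Bennett, Shor, Smolin and Thapliyal~\cite{BSST} found a single-letter formula for the entanglement-assisted capacity $C_E(\N)$ of a channel $\N$. Above the capacity, the success probability decays exponentially. Gupta and Wilde~\cite{GW} bounded this decay by means of the sandwiched R\'enyi information $I^*_\alpha(\N)$ with $\alpha>1$, and Li and Yao~\cite{LY} proved that their bound is exact.

Li and Yao end their paper by observing that their codes need only maximally entangled states, as is also the case for the capacity. So at and above the capacity, one may think of the assistance as a supply of EPR pairs. We ask whether the same is true below the capacity, where the figure of merit is the optimal exponent of the error probability, called the \emph{reliability function}.

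Less is known in this regime. For classical-quantum channels, the reliability function at high rates is given by the Petz R\'enyi information~\cite{Dalai,Renes,LiYang}. For entanglement-assisted communication over a general channel, Cheng and Liu~\cite{CL} proved that the Petz random coding exponent is achievable. Cheng and Berta~\cite{CB} then found that this exponent can be strictly superadditive, already for measurement channels. They report that it is tight for covariant channels. To our knowledge, no matching converse has been available for general measurement channels, under any form of entanglement assistance.

In this paper, we answer the question in the negative and quantify the loss. For a class of channels that contains all measurement channels, and for rates $R>I^*_{1/2}(\N)$, the reliability function under the assistance of maximally entangled states equals
\begin{equation}\label{eq:Estar}
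E^*(\N,R):=\sup_{\frac12\le\alpha<1}\frac{1-\alpha}{\alpha}\big(I^*_\alpha(\N)-R\big).
\end{equation}
This is the formula of Li and Yao, continued to orders below $1$. Thus the sandwiched divergence, which usually governs strong converses, here governs a direct error exponent, and no regularization is needed. Comparing it with the Petz exponent, we find that maximally entangled states are strictly suboptimal for almost every measurement with at least three outcomes. We also determine the largest factor, over all channels, by which they can be suboptimal at rates above $I^*_\beta(\N)$, for each $\beta\in[2/3,1)$.

The main difficulty is the converse, because the input of a code may be entangled across all channel uses. We divide the uses into blocks and follow the state of everything that the receiver does not hold. After each block we keep only one flat piece of this state, and we use it to choose the R\'enyi order for the next block. Several ingredients have precedents. The one-step inequality is the one behind the additivity theorem of Li and Xu~\cite{LX}. Changing the order from block to block goes back to Augustin's approach to classical channels with feedback~\cite{Nak}. Our rule for choosing the order is a virtual-queue update from online optimization~\cite{Zink,Neely}.

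We mention some related work. Lin, Li and Li~\cite{LLL} recently showed that Eq.~\eqref{eq:Estar} is the strong converse exponent of channel simulation, also by combining moment bounds over blocks. Their theorem yields a weaker converse for coding, valid for arbitrary entanglement, which we use in Section~\ref{sec:gap}. Stahlke~\cite{Stahlke} constructed a channel for which non-maximally entangled states are needed for zero-error coding in a single use. The spread of the Schmidt coefficients~\cite{HW} is known to be a resource in channel simulation~\cite{BDHSW}, whereas EPR pairs are universal, up to constant factors, in bounded-error quantum communication complexity~\cite{CH}.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:results} states the problems and results. The converse is proved in Section~\ref{sec:converse} and the achievability in Section~\ref{sec:ach}. Section~\ref{sec:gap} makes the comparison with general entanglement, and Section~\ref{sec:disc} discusses what remains open.

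\section{Preliminaries}\label{sec:pre}
\subsection{Notation and basic properties}
All systems are finite dimensional, and logarithms are to base $2$. A system $A$ has dimension $|A|$, identity operator $\1_A$ and maximally mixed state $\pi_A$. A pure bipartite state is \emph{maximally entangled} if its nonzero Schmidt coefficients are equal. We write $x_+=\max\{x,0\}$, and $\|X\|_\alpha=(\tr X^\alpha)^{1/\alpha}$ for $X\ge0$. Whenever an order $\alpha\in(0,1)$ is given, we put
\[
s=\frac{1-\alpha}{\alpha},\qquad\text{so that}\qquad \alpha=\frac1{1+s}.
\]
A measurement $\{M_y\}_{y=1}^k$ on $A$ defines the \emph{measurement channel} $\N(\rho)=\sum_y\tr(M_y\rho)\ket y\bra y$.

\subsection{Quantum R\'enyi divergences}
For $\alpha\in(0,1)$, the sandwiched~\cite{MDSFT,WWY} and the Petz~\cite{Petz} R\'enyi divergences are
\[
D^*_\alpha(\rho\|\sigma)=\frac{1}{\alpha-1}\log\tr\big(\sigma^{s/2}\rho\,\sigma^{s/2}\big)^\alpha,\qquad
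D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\tr\rho^\alpha\sigma^{1-\alpha}.
\]
We set $I^*_\alpha(A':B)_\omega=\min_{\sigma_B}D^*_\alpha(\omega_{A'B}\|\omega_{A'}\ox\sigma_B)$, and define $I_\alpha(A':B)_\omega$ in the same way from $D_\alpha$. For a channel $\N_{A\to B}$, let
\[
I^*_\alpha(\N)=\max_{\psi_{A'A}}I^*_\alpha(A':B)_{\N(\psi)},\qquad
D^*_\alpha(\N\|\sigma_B)=\sup_{\rho_{A'A}}D^*_\alpha\big(\N(\rho_{A'A})\,\|\,\rho_{A'}\ox\sigma_B\big).
\]
The maximum is over pure states with $|A'|=|A|$. The supremum is over all systems $A'$ and all mixed states.

\begin{proposition}\label{prop:facts}
Let $\alpha\in[\frac12,1)$. The following properties are known.
\begin{enumerate}[(i)]
\item $I^*_\alpha(A':B)$ and $I_\alpha(A':B)$ are nondecreasing in $\alpha$ and tend to the mutual information as $\alpha\to1$. Both are additive on product states~\cite{HT}. In particular, $I^*_\alpha(\N)$ increases to $C_E(\N)\le2\log|B|$.
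\item $D^*_\alpha$ satisfies the data processing inequality and is convex in its second argument~\cite{FL,MO}.
\item For $X,Y\ge0$ we have $\tr(Y^{s/2}XY^{s/2})^\alpha\ge\tr X^\alpha Y^{1-\alpha}$~\cite{Araki}. Hence $I^*_\alpha\le I_\alpha$. For $X,Y>0$, equality holds only if $X$ and $Y$ commute~\cite{Hiai}.
\item Sibson's identity~\cite{HT}: $2^{-sI_\alpha(A':B)_\omega}=\tr\big(\tr_{A'}[\omega_{A'}^{1-\alpha}\omega_{A'B}^\alpha]\big)^{1/\alpha}$.
\item $I^*_\alpha(\N)=\min_{\sigma}D^*_\alpha(\N\|\sigma)$~\cite[Remark~1 and Eq.~(15)]{LX}.
\end{enumerate}
\end{proposition}

\section{Problems and Results}\label{sec:results}
\subsection{Communication assisted by maximally entangled states}
An entanglement-assisted code $\mc C$ for $\N_{A\to B}$ consists of a shared state $\rho_{\tilde A\tilde B}$, encoding channels $\mc E^i_{\tilde A\to A}$ for $i=1,\dots,|\mc C|$, and a decoding measurement $\{\Lambda^i_{B\tilde B}\}_i$. Its error probability is
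\[
P_e(\N,\mc C)=1-\frac1{|\mc C|}\sum_i\tr\big[\N\circ\mc E^i(\rho_{\tilde A\tilde B})\,\Lambda^i\big].
\]
With $\mc C_n$ denoting a code for $\N^{\ox n}$, the reliability function is
\[
E(\N,R)=\sup\Big\{\liminf_{n\to\infty}-\frac1n\log P_e(\N^{\ox n},\mc C_n)\ \Big|\ \liminf_{n\to\infty}\frac1n\log|\mc C_n|\ge R\Big\}.
\]
We write $E_\Psi(\N,R)$ for the same quantity when every shared state is required to be maximally entangled. Its dimension, the encoders and the decoder are unrestricted.

\subsection{Main results}
\begin{definition}
Let $\mc Z(\N)$ be the set of states on $B$ that commute with every output of $\N$. We call $\N$ \emph{central} if, for every $\alpha\in[\frac12,1)$, the minimum in Proposition~\ref{prop:facts}~(v) is attained in $\mc Z(\N)$.
\end{definition}

Every measurement channel is central, because dephasing $\sigma$ in the basis $\{\ket y\}$ does not increase $D^*_\alpha(\N\|\sigma)$. If a channel is covariant under a compact group, convexity gives an invariant minimizer. Hence erasure channels are central, and so are covariant channels with an irreducible output representation.

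\begin{theorem}\label{thm:main}
Let $\N$ be a central channel, for instance a measurement channel. For every $R>I^*_{1/2}(\N)$,
\[
E_\Psi(\N,R)=\sup_{\frac12\le\alpha<1}\frac{1-\alpha}{\alpha}\big(I^*_\alpha(\N)-R\big).
\]
\end{theorem}

The proof occupies Sections~\ref{sec:converse} and~\ref{sec:ach}. The next two theorems, proved in Section~\ref{sec:gap}, show how often and by how much general entanglement does better.

\begin{theorem}\label{thm:generic}
Let $d\ge2$ and $k\ge3$. For Lebesgue-almost every $k$-outcome measurement on $\mathbb C^d$, the measurement channel $\N$ satisfies $I^*_{1/2}(\N)<C_E(\N)$, and
\[
E_\Psi(\N,R)<E(\N,R)
\]
for all but finitely many $R\in\big(I^*_{1/2}(\N),C_E(\N)\big)$.
\end{theorem}

Remark~\ref{rk:qubit} gives explicit qubit measurements for which the inequality is strict on the whole interval.

\begin{theorem}\label{thm:ratio}
Let $\beta\in[\frac23,1)$. For every quantum channel $\N$ and every $R\in\big(I^*_\beta(\N),C_E(\N)\big)$,
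\[
E(\N,R)\le\frac{\beta}{2\beta-1}\,E_\Psi(\N,R).
\]
The constant cannot be lowered, even for measurement channels. For $\beta=\frac23$ it equals $2$.
\end{theorem}

\subsection{Implication to feedback and to nearly maximal entanglement}
For a measurement channel, \emph{outcome feedback} means that the sender learns each outcome before the next use and may adapt her encoding to it. The receiver does nothing until the end.

\begin{corollary}\label{cor:feedback}
Theorem~\ref{thm:main} remains true under either or both of the following relaxations.
\begin{enumerate}[(i)]
\item The state shared for $n$ uses is any pure state whose largest and smallest nonzero Schmidt coefficients have ratio $2^{o(n)}$.
\item $\N$ is a measurement channel, and outcome feedback is allowed.
\end{enumerate}
\end{corollary}

In contrast, a receiver who may send arbitrary classical messages can teleport half of any state to the sender. In the situation of Theorem~\ref{thm:generic}, such feedback therefore strictly increases $E_\Psi$. Above the capacity, feedback has no effect on the exponent~\cite{CMW,LY}.

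\subsection{Implication to quantum information transmission}
Teleportation converts a code for $L^2$ classical messages into a code for an $L$-dimensional quantum system, and dense coding converts back. In both directions the success probability equals the squared entanglement fidelity~\cite[Appendix~B]{LM}. Each conversion only adds a maximally entangled state to the shared resource, so we obtain the following.

\begin{corollary}
Let $\N$ be central. With the assistance of maximally entangled states, the optimal exponent of the entanglement infidelity at a rate of $R>\frac12I^*_{1/2}(\N)$ qubits per use is $E^*(\N,2R)$.
\end{corollary}

\section{A Sphere-Packing Bound via the Sandwiched R\'enyi Information}\label{sec:converse}
The following bound holds for every channel. For a central channel, the choice $\beta=\frac12$ gives $E_\Psi(\N,R)\le E^*(\N,R)$ for $R>I^*_{1/2}(\N)$.

\begin{proposition}\label{prop:sp}
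Let $\beta\in(0,1)$. For each $\alpha\in[\beta,1)$, let $\sigma_\alpha\in\mc Z(\N)$ be such that $d_\alpha:=D^*_\alpha(\N\|\sigma_\alpha)\le2\log|B|$. If $R>d_\beta$, then
\[
E_\Psi(\N,R)\le E_{\rm sp}(R):=\sup_{\beta\le\alpha<1}\frac{1-\alpha}{\alpha}(d_\alpha-R).
\]
\end{proposition}

Fix a Stinespring isometry $U:A\to BC$ of $\N$. A \emph{round} is an isometry $W=(U\ox\1_G)V:F\to BF'$, where $V:F\to AG$ is any isometry and $F'=CG$. The systems $F$ and $F'$ stand for everything that the receiver does not hold. A \emph{block} of length $m$ is a composition $W:F\to B^mF'$ of $m$ rounds, each acting on the system left by the previous one.

The first lemma is essentially contained in~\cite{LX}.

\begin{lemma}\label{lem:moment}
For a block $W$ of length $m$, a state $\sigma$ on $B$, $\alpha\in(0,1)$ and $X\ge0$ on $F$,
\[
\tr\Big(\tr_{B^m}\big[(\sigma^{\ox m})^sWXW^\dagger\big]\Big)^\alpha\ge2^{-m(1-\alpha)D^*_\alpha(\N\|\sigma)}\tr X^\alpha.
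\]
\end{lemma}
\begin{IEEEproof}
By iteration it suffices to treat $m=1$. Since $V$ preserves the nonzero spectrum, we may assume that $X$ acts on $AG$ and that $\tr X^\alpha=1$. Write $X=\sum_ix_i\ket i\bra i$ and let $\ket\varphi_{A'AG}=\sum_ix_i^{\alpha/2}\ket i_{A'}\ket i_{AG}$. As $\alpha(1+s)=1$, the vector $\varphi_{A'}^{s/2}\ket\varphi$ purifies $X$. So the vector $(\varphi_{A'}\ox\sigma)^{s/2}U\ket\varphi$ has the marginal $\tr_B[\sigma^sUXU^\dagger]$ on $CG$, and the marginal
\[
(\varphi_{A'}\ox\sigma)^{s/2}\,\N(\varphi_{A'A})\,(\varphi_{A'}\ox\sigma)^{s/2}
\]
on $A'B$. These operators have the same nonzero eigenvalues, and the claim follows from the definition of $D^*_\alpha(\N\|\sigma)$.
\end{IEEEproof}

Applied once to a whole code, Lemma~\ref{lem:moment} does not give the right exponent, since different orders may be governed by different parts of the spectrum. We therefore extract a flat piece after each block. It is essential that the loss does not depend on the dimension of $F$.

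\begin{lemma}\label{lem:piece}
There is a sequence $\delta_m\to0$, depending only on $|B|$ and $\beta$, with the following property. Let $\alpha\in[\beta,1)$, let $W:F\to B^mF'$ be a block, and let $P$ be a projection of rank $r\ge1$ on $F$. Then there are an eigenvalue $\mu>0$ of $\sigma_\alpha^{\ox m}$ with spectral projection $\Pi$, a number $\lambda>0$, and a projection $P'$ of rank $r'\ge1$ on $F'$, such that
\begin{equation}\label{eq:piece}
\tr_{B^m}\big[\Pi\,WPW^\dagger\big]\ge\lambda P'.
\end{equation}
Moreover, the numbers $e=-\frac1m\log\frac{\lambda r'}{r}$ and $a=-\frac1m\log\frac{\mu r'}{r}$ are nonnegative and satisfy
\begin{equation}\label{eq:tradeoff}
e+sa\le s\,d_\alpha+\delta_m.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $b=|B|^m$ and $v=(m+1)^{|B|}$. The state $\sigma_\alpha^{\ox m}$ has at most $v$ distinct eigenvalues. By Lemma~\ref{lem:moment} and Lemma~\ref{lem:trace}~(i) in the Appendix, there is an eigenvalue $\mu>0$ for which $Y=\tr_{B^m}[\Pi WPW^\dagger]$ satisfies
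\begin{equation}\label{eq:Y}
\mu^{1-\alpha}\tr Y^\alpha\ge\frac rv\,2^{-m(1-\alpha)d_\alpha}.
\end{equation}
In particular $\tr Y^\alpha\ge r/(vb^2)$. We also have
\[
\tr Y\le r,\qquad Y\le b\1,\qquad \rank Y\le r\rank\Pi\le r\min\{b,1/\mu\}.
\]
The rank bound holds because $\Pi WPW^\dagger\Pi$ is a sum of $r$ rank-one terms, each of Schmidt rank at most $\rank\Pi$.

Let $y_0=(2vb^3)^{-1/\beta}$. The eigenvalues of $Y$ below $y_0$ contribute at most $rb\,y_0^\beta\le\frac12\tr Y^\alpha$ to $\tr Y^\alpha$. The interval $[y_0,b]$ is covered by $L=\lfloor\log(b/y_0)\rfloor+1=O(m)$ intervals of the form $[\lambda,2\lambda)$. For one of them, the corresponding spectral projection $P'$ of $Y$ has a rank $r'$ with $r'(2\lambda)^\alpha\ge\tr Y^\alpha/(2L)$. Then Eq.~\eqref{eq:piece} holds, and Eq.~\eqref{eq:Y} gives
\[
\alpha e+(1-\alpha)a\le(1-\alpha)d_\alpha+\tfrac1m\log(4vL).
\]
Dividing by $\alpha$, we get Eq.~\eqref{eq:tradeoff} with $\delta_m=\log(4vL)/(\beta m)$. Finally, $e\ge0$ because $\lambda r'\le\tr Y\le r$, and $a\ge0$ because $r'\le\rank Y\le r/\mu$.
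\end{IEEEproof}

\begin{proofof}{Proposition~\ref{prop:sp}}
Put $S=(1-\beta)/\beta$. Fix $R'\in(d_\beta,R)$ and $0<\eta<\min\{1,S,R'-d_\beta\}$, and then fix $m$ with $\delta_m\le\eta^2$. By appending fewer than $m$ idle uses, we may assume that the code $\mc C$ uses the channel $n=Km$ times.

\emph{Step 1: the code as a sequence of blocks.} Let the sender's message register $I'$ be maximally entangled with a register $I$, and let her encoder be controlled by $I'$. The initial state $\varphi$ is then maximally entangled between $A'=I\tilde B$ and $F_0=I'\tilde A$. Its marginals are $\pi_{A'}$ and $P_0/r_0$, where $P_0=\1_{F_0}$ and $r_0=|A'|$. After dilation, the encoder and the channel uses form $K$ blocks $W_k:F_{k-1}\to B^mF_k$. Let $\omega$ be the final state on $A'B^n$, and let $T=\sum_i\ket i\bra i_I\ox\Lambda^i$. For every state $\sigma$ on $B^n$,
\begin{equation}\label{eq:test}
\tr\omega(\1-T)=P_e,\qquad\tr(\varphi_{A'}\ox\sigma)T=1/|\mc C|.
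\end{equation}

\emph{Step 2: choosing the orders.} Start with $z_1=0$. For $k=1,\dots,K$, put
\[
s_k=\min\{S,\eta+\eta z_k\},\qquad\alpha_k=\frac1{1+s_k}.
\]
Apply Lemma~\ref{lem:piece} to $\alpha_k$, $W_k$ and $P_{k-1}$. Denote its output by $\mu_k,\Pi_k,\lambda_k,P_k,r_k,e_k,a_k$, and set
\[
x_k=a_k-R',\qquad z_{k+1}=(z_k+x_k)_+.
\]
Since $e_k\ge0$ and $s_k\ge\eta$, Eq.~\eqref{eq:tradeoff} gives $0\le a_k\le d_{\alpha_k}+\eta$. Hence $|x_k|\le c:=2\log|B|+1+R$, and $x_k\le0$ whenever $s_k=S$. So $z_k$ cannot increase while it exceeds $S/\eta$, and
\begin{equation}\label{eq:sum-a}
\sum_{k=1}^Kx_k\le z_{K+1}\le S/\eta+c.
\end{equation}

Next, let $h(z)=\min\{S-\eta,\eta z_+\}$ and $H(z)=\int_0^zh$. Then $s_k=\eta+h(z_k)$, the function $h$ is $\eta$-Lipschitz, and $H(z)=H(z_+)\ge0$. Therefore
\[
H(z_{k+1})=H(z_k+x_k)\le H(z_k)+h(z_k)x_k+\eta c^2/2.
\]
Summing over $k$ yields $\sum_ks_kx_k\ge-K\eta(c+c^2/2)$. By Eq.~\eqref{eq:tradeoff}, $e_k\le E_{\rm sp}(R')-s_kx_k+\eta^2$. With $c'=1+c+c^2/2$ we obtain
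\begin{equation}\label{eq:sum-e}
\sum_{k=1}^Ke_k\le K\big(E_{\rm sp}(R')+\eta c'\big).
\end{equation}

\emph{Step 3: the error probability.} Let $\Pi=\bigotimes_k\Pi_k$ and $\sigma=\bigotimes_k\sigma_{\alpha_k}^{\ox m}$, and consider the vector $\Pi W_K\cdots W_1\ket\varphi$. Applying Eq.~\eqref{eq:piece} $K$ times shows that its marginal on $F_K$ is at least $r_0^{-1}(\prod_k\lambda_k)P_K$. Its marginal on $A'B^n$ is $\Pi\omega\Pi$, and has the same nonzero eigenvalues. So there is a projection $\Theta\le\1_{A'}\ox\Pi$ of rank $r_K$ such that the state $\theta=\Theta/r_K$ satisfies
\[
\Pi\omega\Pi\ge p\,\theta,\qquad\pi_{A'}\ox\sigma\ge q\,\theta,
\]
where
\[
p=\frac{r_K}{r_0}\prod_k\lambda_k=2^{-m\sum_ke_k},\qquad q=\frac{r_K}{r_0}\prod_k\mu_k=2^{-m\sum_ka_k}.
\]
Every $\sigma_\alpha$ belongs to $\mc Z(\N)$. Hence $\Pi$ commutes with $\omega$, and $\omega\ge\Pi\omega\Pi$. Now Eq.~\eqref{eq:test} gives
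\[
P_e\ge p\,(1-\tr\theta T)\ge p\Big(1-\frac1{q|\mc C|}\Big).
\]
By Eq.~\eqref{eq:sum-a}, $q\ge2^{-nR'-m(S/\eta+c)}$, so $q|\mc C|\to\infty$ along any sequence of codes of rate at least $R$. By Eq.~\eqref{eq:sum-e}, it follows that $E_\Psi(\N,R)\le E_{\rm sp}(R')+\eta c'$. Letting $\eta\to0$ and then $R'\to R$ completes the proof, since $E_{\rm sp}$ is $S$-Lipschitz.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:feedback}}
Only the converse needs to be checked. Under (i), restrict $\tilde A$ and $\tilde B$ to the supports of the shared state. Then $\varphi_{A'}\ge2^{-o(n)}\pi_{A'}$ and $\varphi_{F_0}\ge2^{-o(n)}P_0/r_0$. Eq.~\eqref{eq:test} still holds, and $p$ and $q$ are multiplied by $2^{-o(n)}$.

Under (ii), choose $U$ so that $C$ contains two copies of the outcome, one of which is handed to the sender. Her adaptive operations become the isometries $V$ of the later rounds. The other copy is never touched, so $\omega$ is classical on $B^n$ and commutes with $\Pi$. The rest of the proof is unchanged.
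\end{proofof}

\section{Achieving the Reliability Function}\label{sec:ach}
The following proposition completes the proof of Theorem~\ref{thm:main}. As in~\cite{BSST,LY}, the shared state comes from a type class.

\begin{proposition}\label{prop:ach}
For every channel $\N$ and every $R>0$, we have $E_\Psi(\N,R)\ge E^*(\N,R)$. The codes can be chosen to use only EPR pairs.
\end{proposition}
\begin{IEEEproof}
Fix $\alpha\in[\frac12,1)$, let $\psi_{A'A}$ attain $I^*_\alpha(\N)$, and put $\omega=\N(\psi)$. In the Schmidt basis of $\psi$, some type class has probability at least $(n+1)^{-|A|}$. Choose a subset of it whose size $D$ is a power of two and whose probability $w$ is at least $\frac12(n+1)^{-|A|}$. Let $\Pi$ be the corresponding projection on $A'^n$. Then $\Pi\ket\psi^{\ox n}=\sqrt w\ket\Psi$, where $\Psi$ is maximally entangled of Schmidt rank $D$. Also $\Pi\psi_{A'}^{\ox n}=w\pi$, where $\pi=\Pi/D$.

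Let $\xi=\N^{\ox n}(\Psi)$. For a state $\sigma$ on $B^n$, put $\tau=\psi_{A'}^{\ox n}\ox\sigma$ and $Z=\tau^{s/2}\omega^{\ox n}\tau^{s/2}$. By eigenvalue interlacing,
\[
\tr Z^\alpha\ge\tr(\Pi Z\Pi)^\alpha=w\tr\big((\pi\ox\sigma)^{s/2}\xi\,(\pi\ox\sigma)^{s/2}\big)^\alpha.
\]
Maximizing over $\sigma$ and using Proposition~\ref{prop:facts}~(i) and~(iii), we get
\begin{equation}\label{eq:type}
I_\alpha(A'^n:B^n)_\xi\ge I^*_\alpha(A'^n:B^n)_\xi\ge nI^*_\alpha(\N)+\frac{\log w}{1-\alpha}.
\end{equation}

Let $\{V_x\}$ be the $D^2$ Heisenberg--Weyl operators on the range of $\Pi$. By applying $V_x^T$ to her half of $\Psi$, the sender provides the receiver with the state $V_x\xi V_x^\dagger$. By Sibson's identity,
\[
\tr\Big(\frac1{D^2}\sum_xV_x\xi^\alpha V_x^\dagger\Big)^{1/\alpha}=\tr\big(\pi\ox\tr_{A'^n}\xi^\alpha\big)^{1/\alpha}=2^{-sI_\alpha(A'^n:B^n)_\xi}.
\]
Thus Lemma~\ref{lem:CL}~(i) and Eq.~\eqref{eq:type} give codes of any size $|\mc C_n|$ with
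\[
P_e(\N^{\ox n},\mc C_n)\le8(n+1)^{2|A|}\,|\mc C_n|^s\,2^{-nsI^*_\alpha(\N)}.
\]
We take $|\mc C_n|=\lceil2^{nR}\rceil$ and optimize over $\alpha$.
\end{IEEEproof}

\section{The Advantage of Non-Maximally Entangled States}\label{sec:gap}
For any channel, write $g(s)=sI^*_{1/(1+s)}(\N)$ and $g(0)=0$. The function $g$ is continuous on $[0,1]$, and $E^*(\N,R)=\max_{0\le s\le1}\{g(s)-sR\}$.

Now let $\N$ be a measurement channel. Up to a transposition, which affects none of our quantities, a pure input with marginal $\rho$ produces the state $\omega^\rho=\sum_y\sqrt\rho M_y\sqrt\rho\ox\ket y\bra y$. Optimizing over the diagonal state $\sigma_B$ gives
\begin{align}
2^{-sI^*_\alpha(A':B)_{\omega^\rho}}&=f_\alpha(\rho):=\sum_yQ_y(\rho)^{1/\alpha},\qquad Q_y(\rho):=\tr\big(M_y^{1/2}\rho^{1/\alpha}M_y^{1/2}\big)^\alpha,\label{eq:f}\\
2^{-sI_\alpha(A':B)_{\omega^\rho}}&=\sum_y\big(\tr(\sqrt\rho M_y\sqrt\rho)^\alpha\rho^{1-\alpha}\big)^{1/\alpha}.\label{eq:fP}
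\end{align}
So $g(s)=-\log\min_\rho f_\alpha(\rho)$. By Lemma~\ref{lem:trace}~(ii), $Q_y$ and $f_\alpha$ are convex for $\alpha\in[\frac12,1)$. With general entanglement, Lemma~\ref{lem:CL}~(ii) gives
\begin{equation}\label{eq:petz}
E(\N,R)\ge s\big(I_\alpha(A':B)_{\omega^\rho}-R\big)\qquad\text{for all }\rho\text{ and all }\alpha\in[\tfrac12,1).
\end{equation}

\subsection{A strict gap for almost every measurement}
The measurements with $M_y>0$ for all $y$ form a convex set $\mc O_{d,k}$ of full measure, which is open in a real affine space of dimension $(k-1)d^2$. We call $\alpha\in(\frac12,1)$ \emph{exceptional} for $\{M_y\}\in\mc O_{d,k}$ if some minimizer $\rho$ of $f_\alpha$, with support projection $P$, commutes with every $PM_yP$. If $\alpha$ is not exceptional, then Proposition~\ref{prop:facts}~(iii), applied on the support of a minimizer $\rho$, shows that
\begin{equation}\label{eq:strict}
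I_\alpha(A':B)_{\omega^\rho}>I^*_\alpha(\N).
\end{equation}

The sets below are described by first-order formulas involving polynomials and real powers of eigenvalues. They are therefore definable in the real exponential field, and their dimensions obey the rules of Lemma~\ref{lem:omin}.

\begin{lemma}\label{lem:generic}
Let $d\ge2$, $k\ge3$ and $\alpha\in(\frac12,1)$. The measurements in $\mc O_{d,k}$ for which $\alpha$ is exceptional form a set of codimension at least $1$.
\end{lemma}
\begin{IEEEproof}
We discard the lower-dimensional set where all $M_y$ are multiples of $\1$. Then $I^*_\alpha(\N)>0$, that is, $c:=\min f_\alpha<1$. Let $\rho$ be a minimizer as in the definition, and let $r=\rank P$. We have $r\ge2$, because $f_\alpha=1$ on pure states. Write $K_y=PM_yP$ and $L_y=(\1-P)M_yP$.

The state $\rho$ also minimizes $f_\alpha$ for the measurement $K=\{K_y\}\in\mc O_{r,k}$. The $Q_y$ are convex, and $\sum_yx_y^{1/\alpha}$ is increasing and strictly convex. So the values $Q_y(\rho)$ are the same at all minimizers. Hence $w_y:=Q_y(\rho)^s$ and $c=\sum_yw_y^{1/(1-\alpha)}$ are functions of $K$ alone.

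On injective maps $Z$ from the range of $P$ to $\mathbb C^d$, the function $\sum_y\|Z^\dagger M_yZ\|_\alpha-c\|Z^\dagger Z\|_\alpha$ is smooth and nonnegative. It vanishes at $Z=\rho^{1/(2\alpha)}$, so at this point
\[
\sum_yw_yM_yZ(Z^\dagger M_yZ)^{\alpha-1}=c\,Z(Z^\dagger Z)^{\alpha-1}.
\]
Since $\rho$ commutes with every $K_y$, the two blocks of this equation reduce to
\begin{equation}\label{eq:stat}
\sum_yw_yK_y^\alpha=cP,\qquad\sum_yw_yL_yK_y^{\alpha-1}=0.
\end{equation}

\emph{One condition on $K$.} If $\rho\ne P/r$, the $K_y$ commute with a non-scalar matrix. As $k\ge3$, the pair $(K_1,K_2)$ ranges over an open set, so this confines $K$ to a proper algebraic subset. If $\rho=P/r$, the first equation in~\eqref{eq:stat} says that
\begin{equation}\label{eq:flat}
\sum_y\|K_y\|_\alpha^{1-\alpha}K_y^\alpha\ \text{ is a multiple of }P.
\end{equation}
This is an analytic condition on the connected set $\mc O_{r,k}$, and it does not hold identically. Otherwise it would extend by continuity to $K_1=\diag(1-u,0,\dots,0)$, $K_2=P-K_1$, $K_3=\dots=K_k=0$. This would give
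\[
1-u=(r-1+u^\alpha)^s(1-u^\alpha)\qquad\text{for all }u\in[0,1].
\]
Setting $u=0$ forces $r=2$, and the terms of order $u^\alpha$ then force $s=1$, contrary to $\alpha>\frac12$. In both cases, $K$ lies in a set of codimension at least $1$.

\emph{Conditions on $L$.} Fix $K$ with $c<1$ that satisfies the first equation in~\eqref{eq:stat}. We claim that the linear map $(L_y)_y\mapsto\sum_yw_yL_yK_y^{\alpha-1}$, restricted to $\sum_yL_y=0$, is onto the $(d-r)\times r$ complex matrices. If not, there is a vector $\xi\ne0$ for which $\zeta=w_yK_y^{\alpha-1}\xi$ does not depend on $y$. Then $\zeta=\sum_yK_y\zeta=c\,\xi$, and hence $K_y\xi=(w_y/c)^{1/(1-\alpha)}\xi$. Summing over $y$ gives $1=c^{-\alpha/(1-\alpha)}$, a contradiction. So the second equation in~\eqref{eq:stat} imposes $2r(d-r)$ independent real conditions.

For a fixed $P$, the total codimension is thus at least $1+2r(d-r)$. The projections of rank $r$ form a manifold of dimension $2r(d-r)$, and the lemma follows.
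\end{IEEEproof}

\begin{proofof}{Theorem~\ref{thm:generic}}
By Lemma~\ref{lem:generic}, the exceptional pairs $(\alpha,\{M_y\})$ form a definable set of dimension at most $(k-1)d^2$. By Lemma~\ref{lem:omin}, almost every measurement has only finitely many exceptional orders. Fix such a measurement. Eq.~\eqref{eq:strict} at any non-exceptional order gives $I^*_{1/2}(\N)<C_E(\N)$.

Let $I^*_{1/2}(\N)<R<C_E(\N)$. The function $g(s)-sR$ is zero at $s=0$, positive for small $s>0$, and negative at $s=1$. So it is maximized at some $s_0\in(0,1)$. Let $\rho$ minimize $f_{\alpha_0}$, where $\alpha_0=1/(1+s_0)$. If $\alpha_0$ is not exceptional, then Theorem~\ref{thm:main} and Eqs.~\eqref{eq:petz} and~\eqref{eq:strict} give $E(\N,R)>E_\Psi(\N,R)$.

It remains to show that a given $s_0$ is a maximizer for at most one rate. The smooth function $-\log f_{1/(1+s)}(\rho)-sR$ is bounded above by $g(s)-sR$ and equals it at $s_0$. Its derivative therefore vanishes at $s_0$, and this determines $R$.
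\end{proofof}

\begin{remark}\label{rk:qubit}
Consider a three-outcome qubit measurement $M_y=t_y(\1+\vec m_y\cdot\vec\sigma)>0$, where $\vec\sigma$ lists the Pauli matrices. Suppose that the vectors $\vec m_y$ are not collinear and not all of the same length. An example is
\[
M_1=\tfrac14(\1+\tfrac12\sigma_x),\qquad M_2=\tfrac14(\1+\tfrac12\sigma_z),\qquad M_3=\1-M_1-M_2.
\]
Then no order is exceptional, so the gap is strict at every rate in $(I^*_{1/2}(\N),C_E(\N))$.

Indeed, an exceptional order would require Eq.~\eqref{eq:flat} with $K_y=M_y$. Writing $|\vec m_y|=\tanh x_y$, this reads $\sum_yt_y\kappa(x_y)\vec m_y=0$, where $\kappa(x)=(2\cosh\alpha x)^s\sinh(\alpha x)/\sinh x$. The only linear relation among the vectors is $\sum_yt_y\vec m_y=0$, so the $\kappa(x_y)$ would coincide. But $\kappa'(x)$ has the sign of $(2\alpha-1)\sinh x-\sinh((2\alpha-1)x)$, which is positive for $x>0$.
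\end{remark}

\subsection{The largest possible gain}
\begin{proofof}{Theorem~\ref{thm:ratio}}
Put $t=(1-\beta)/\beta\le\frac12$, so that $\beta/(2\beta-1)=1/(1-t)$.

\emph{The inequality.} This part is a consequence of the simulation theorem of~\cite{LLL}. We have $2^{-sD^*_\alpha(\omega\|\tau)}=\|\tau^{s/2}\omega^{1/2}\|_{2/(1+s)}^2$ in terms of Schatten norms, so H\"older's inequality shows that $g$ is nondecreasing. For $s\ge t$ we have $g(s)-sR\le t(I^*_\beta(\N)-R)<0$. Therefore $E^*(\N,R)\le g(t)<tR$, and $E_0:=E^*(\N,R)/(1-t)<R$.

Choose $\delta>0$ so small that $R_0:=R-E_0-\delta>0$. For $s\le t$,
\[
g(s)-sR_0\le(1-t)E_0+t(E_0+\delta)=E_0+t\delta.
\]
For $s\ge t$, the left side is at most $t(I^*_\beta(\N)-R)+E_0+\delta$. Hence
\begin{equation}\label{eq:R0}
E^*(\N,R_0)<E_0+\delta=R-R_0.
\end{equation}

In a code $\mc C_n$ with arbitrary entanglement, replace $\N^{\ox n}$ by the simulation of rate $R_0$ from Lemma~\ref{lem:sim}. The resulting scheme sends one of at most $2^{nR_0}$ classical messages, so it succeeds with probability at most $2^{nR_0}/|\mc C_n|$. The fidelity does not decrease when we test whether the message was decoded correctly. Thus
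\[
2^{-\frac n2E^*(\N,R_0)-o(n)}\le\sqrt{P_e(\N^{\ox n},\mc C_n)}+\sqrt{2^{nR_0}/|\mc C_n|}.
\]
By Eq.~\eqref{eq:R0}, the last term is negligible. So $E(\N,R)\le E^*(\N,R_0)<E_0+\delta$. Letting $\delta\to0$ and using Proposition~\ref{prop:ach} proves the inequality.

\emph{Optimality of the constant.} Fix real numbers $\kappa>\gamma>1/t$. For a large integer $j$, put
\[
\epsilon=2^{-j},\quad J=\lceil2^{\kappa j}\rceil,\quad\ell=j+1,\quad u=\frac{\epsilon J}{J-1},\quad v=(1-\epsilon)J.
\]
Let $A=\bigoplus_{i=1}^\ell A_i$ and $A_i=G_i\oplus H_i$, where $|G_i|=(J-1)^{i-1}$ and $|H_i|=(J-1)^i$. For $i<\ell$ we identify $H_i\oplus G_{i+1}$ with $\mathbb C^2\ox\mathbb C^{|H_i|}$. Define
\[
L=v\1_{G_1}\ \oplus\ \bigoplus_{i=1}^{\ell-1}\begin{pmatrix}u&\sqrt{uv}\\ \sqrt{uv}&v\end{pmatrix}\ox\1\ \oplus\ u\1_{H_\ell}\ \ge0.
\]
The compression of $L$ to $A_i$ is $L_i=v\1_{G_i}\oplus u\1_{H_i}$, and $\tr L_i=|A_i|$. Let $\Gamma$ be the finite group of unitaries $\bigoplus_iV_i$, with $V_i$ in the Heisenberg--Weyl group of $A_i$, phases included. Then $M_V=VLV^\dagger/|\Gamma|$, $V\in\Gamma$, is a measurement. Let $\N$ be its channel. Each $A_i$ on its own has an unreliable part $H_i$. A superposition over $i$ will hide $H_i$ inside the reliable part $G_{i+1}$ of the next level.

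We first bound $g$. By convexity and symmetry, $f_\alpha$ has a minimizer $\rho=\sum_ip_i\pi_{A_i}$. Choosing $i$ with $p_i\ge1/\ell$, we get
\[
f_\alpha(\rho)=\|L^{1/2}\rho^{1/\alpha}L^{1/2}\|_\alpha\ge\Big(\frac{\tr L_i^\alpha}{\ell\,|A_i|}\Big)^{1/\alpha}\ge\frac{\max\{J^{-s},\epsilon\}}{2\ell^2}.
\]
Hence $g(s)\le j\min\{s\kappa,1\}+O(\log j)$, uniformly in $s\in[0,1]$. Take $R=\gamma j$. For large $j$ we have $R>g(t)/t=I^*_\beta(\N)$, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:ex1}
E_\Psi(\N,R)\le j\,\frac{\kappa-\gamma}{\kappa}+O(\log j).
\end{equation}

For general entanglement, take $\alpha=1-1/\kappa$ and $\rho=\sum_ip_i\pi_{A_i}$ with $p_i=2^{\ell-i}/(2^\ell-1)$. By Eq.~\eqref{eq:fP},
\[
2^{-(1-\alpha)I_\alpha(A':B)_{\omega^\rho}}=\tr(\sqrt\rho L\sqrt\rho)^\alpha\rho^{1-\alpha}.
\]
On $H_i\oplus G_{i+1}$ we have
\[
\rho=\diag\big(p_i(1-1/J),\,p_{i+1}/J\big)\ox\pi,\qquad\sqrt\rho L\sqrt\rho=\ket\chi\bra\chi\ox\pi,
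\]
where $\chi=(\sqrt{p_i\epsilon},\sqrt{p_{i+1}(1-\epsilon)})$ and $\|\chi\|^2\ge p_{i+1}$. This subspace contributes at most
\[
p_{i+1}^{\alpha-1}\big(\epsilon\,p_i^{2-\alpha}+p_{i+1}^{2-\alpha}J^{\alpha-1}\big)\le2\epsilon p_i+p_{i+1}J^{\alpha-1}
\]
to the trace. The subspace $G_1$ contributes at most $p_1J^{\alpha-1}$, and $H_\ell$ at most $p_\ell\le\epsilon$. The total is at most $3\epsilon+J^{\alpha-1}\le4\epsilon$. So $I_\alpha(A':B)_{\omega^\rho}\ge\kappa(j-2)$. It follows that $R<C_E(\N)$ for large $j$, and Eq.~\eqref{eq:petz} with $s=1/(\kappa-1)$ gives
\begin{equation}\label{eq:ex2}
E(\N,R)\ge j\,\frac{\kappa-\gamma}{\kappa-1}-O(1).
\end{equation}
By Eqs.~\eqref{eq:ex1} and~\eqref{eq:ex2}, the lower limit of $E/E_\Psi$ as $j\to\infty$ is at least $\kappa/(\kappa-1)$. This tends to $1/(1-t)$ as $\kappa\downarrow1/t$.
\end{proofof}

\section{Conclusion and discussion}\label{sec:disc}
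We have determined the reliability function of central channels, and in particular of measurement channels, under the assistance of maximally entangled states and at rates above $I^*_{1/2}(\N)$. Together with~\cite{GW,LY}, this shows that for these channels a single additive quantity, $I^*_\alpha(\N)$, describes the performance of EPR pairs on both sides of the capacity. The two sides differ in that other entangled states are of no additional use above the capacity, while below it they can be.

Some questions remain. Centrality cannot simply be dropped from Theorem~\ref{thm:main}. For a binary classical-quantum channel with distinct, non-orthogonal pure outputs, the Petz exponent is achievable without any entanglement, and at high rates it exceeds $E^*$. We do not know $E_\Psi$ for general channels. At rates up to $I^*_{1/2}(\N)$, Proposition~\ref{prop:sp} with $\beta<\frac12$ can still give an upper bound, but it need not match Proposition~\ref{prop:ach}. Finally, Corollary~\ref{cor:feedback} shows that a pure shared state can beat the formula of Theorem~\ref{thm:main} only if its Schmidt coefficients range over an exponentially large ratio. It would be interesting to find the exact trade-off between this ratio and the error exponent.

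\appendix[Auxiliary Lemmas]
\begin{lemma}\label{lem:trace}
\begin{enumerate}[(i)]
\item For $X,Y\ge0$ and $\alpha\in(0,1)$, $\tr(X+Y)^\alpha\le\tr X^\alpha+\tr Y^\alpha$~\cite{McC}.
\item For $\alpha\in[\frac12,1]$ and any matrix $K$, the function $X\mapsto\tr(K^\dagger X^{1/\alpha}K)^\alpha$ is convex on $X\ge0$~\cite{CarlenLieb}.
\end{enumerate}
\end{lemma}

The next lemma states Theorems~3.2 and~7.2 of Cheng and Liu~\cite{CL}, with the constant rounded up.
\begin{lemma}\label{lem:CL}
Let $\alpha\in[\frac12,1)$ and let $M$ be a positive integer.
\begin{enumerate}[(i)]
\item For a classical-quantum channel $x\mapsto\rho_x$ and a distribution $p$, there is a code of size $M$ with error probability at most $2M^s\tr\big(\sum_xp(x)\rho_x^\alpha\big)^{1/\alpha}$.
\item For a channel $\N_{A\to B}$ and a state $\psi_{A'A}$, there is an entanglement-assisted code of size $M$ with error probability at most $2M^s2^{-sI_\alpha(A':B)_{\N(\psi)}}$.
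\end{enumerate}
\end{lemma}

The following is the achievability part of~\cite[Theorem~3.4]{LLL}. It is used only for the inequality in Theorem~\ref{thm:ratio}.
\begin{lemma}\label{lem:sim}
For every channel $\N$ and $R_0\ge0$, there are channels $\mc T_n$, each implemented by shared entanglement and one classical message with $\lfloor2^{nR_0}\rfloor$ values, such that
\[
\Big\|\sqrt{\mc T_n(\rho)}\sqrt{\N^{\ox n}(\rho)}\Big\|_1^2\ge2^{-nE^*(\N,R_0)-o(n)}
\]
uniformly over all states $\rho_{A'A^n}$ and all reference systems $A'$.
\end{lemma}

The real exponential field is o-minimal~\cite{Wilkie}. This has the following standard consequences~\cite[Chapter~4]{vdD}.
\begin{lemma}\label{lem:omin}
A definable subset of $\mathbb R^n$ with empty interior has dimension less than $n$ and measure zero. A definable set of dimension zero is finite. If $f:X\to Y$ is a definable map, then the set $Y_i$ of points whose fiber has dimension $i$ is definable, and $\dim f^{-1}(Y_i)=\dim Y_i+i$.
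\end{lemma}

\end{document}
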